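\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mP}{\mathcal P}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{\Large\bfseries Minimax Risk and Privacy Guarantees for Deep M-Regression via Langevin Dynamics without Optimization Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
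\maketitle

\begin{abstract}
We study nonparametric $M$-regression with deep ReLU networks trained by stochastic gradient Langevin dynamics (SGLD). Ge, Huang and Wu (2026) obtained the optimal H\"older rate up to logarithms, assuming that the optimization error and the accumulated gradients are small. For convex losses and an explicit architecture, we remove both assumptions and the logarithms. After polynomially many steps, the last iterate has excess risk $O(n^{-2\beta/(2\beta+d)})$ for every smoothness $\beta$ and every covariate distribution. We also determine the cost of privacy. With full batches and one temperature per resolution level, the trajectory is $\mu$-Gaussian differentially private in finite samples, and for Lipschitz losses its risk is of order
\[
n^{-2\beta/(2\beta+d)}+(n\mu)^{-\min\{1,\,2\beta/(\beta+d)\}}.
\]
A lower bound shows that this is the minimax rate. A logarithmic gap remains only at $\beta=d$. If the covariate density is bounded below, a restarted version attains the corresponding minimax rate for all $\beta$. The hidden layers are fixed by design; the single-run guarantees persist when all weights are trained from a rescaled, data-independent initialization.
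\end{abstract}

\section{Introduction}

The Gaussian noise in SGLD \citep{welling} serves two purposes. It limits how closely the fitted network can follow the sample, and after gradient clipping it protects individual records. It also interferes with optimization. A statistical guarantee for the algorithm must therefore show that a single noise calibration allows fitting, generalization and privacy together.

\citet{ge} studied this problem for deep $M$-regression. Following \citet{mou}, they bound the PAC--Bayesian complexity of the output by a divergence between path laws. Their Theorem~1 gives the rate $n^{-2\beta/(2\beta+d)}$ of \citet{stone}, up to logarithms, under two conditions on the trajectory. The empirical optimization gap must be no larger than the target rate. The product $\gamma G_K$ of the inverse temperature and the accumulated squared gradients must be polylogarithmic. Neither condition is verified, and neither is shown to be compatible with a prescribed privacy level. A subsequent H\"older rate for private representation learning is also conditional \citep{dsr}.

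Other work treats parts of the problem. \citet{nagler} removes the logarithms for empirical risk minimizers over ReLU networks, without a training algorithm. For least squares without privacy, gradient descent attains nearly optimal H\"older rates \citep{kohler,kohler2}, and optimal rates under source conditions on the neural tangent kernel \citep{zhou}. \citet{akiyama} analyze Langevin training in a teacher--student model. On the privacy side, \citet{cwz} and \citet{ccv} find the minimax rate of univariate regression up to logarithms, using series estimators and a uniform design. Generic bounds for private convex optimization \citep{bassily} are of order $n^{-1/2}$ at best. To our knowledge, gradient-trained networks have not been shown to attain the private minimax rate over H\"older classes.

This article makes four contributions.
\begin{itemize}
\item First, we prove the rate $n^{-2\beta/(2\beta+d)}$ for the last SGLD iterate, with no condition on the trajectory, no logarithm and no condition on the design (Theorem~\ref{thm:main}). The loss may be nonsmooth and the batch size is arbitrary. Theorem~\ref{thm:all} extends the result to training of all weights.
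\item Second, we give the risk at every privacy level $\mu$ (Theorem~\ref{thm:joint}). The privacy term changes form at $\beta=d$.
\item Third, for densities bounded below we obtain the privacy term $(n\mu)^{-2\beta/(\beta+d)}$ for all $\beta$ and $d$, again without logarithms (Theorem~\ref{thm:regular}).
\item Last, we prove matching lower bounds over all private estimators (Theorem~\ref{thm:lower}).
\end{itemize}
In exchange, we require a convex loss and a specific architecture. The conditional theorem of \citet{ge} requires neither.

Section~\ref{sec:method} describes the network and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} discusses their scope. All proofs are in the Appendix.

\section{Deep Nonparametric Regression with SGLD}\label{sec:method}

\subsection{Deep M-estimation Problems}

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)$, where $X\in[0,1]^d$ and $n\ge2$. Given a loss $\ell$ and a target $f^*$, put
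\[
\mE(f)=\bE\{\ell(Y,f(X))-\ell(Y,f^*(X))\},
\]
and let $\mE_n(f)$ be the corresponding sample average. The H\"older ball $\mathcal H^\beta(B)$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $B$. Set $M=B+1$ and $[t]_M=\max\{-M,\min(M,t)\}$. We predict with the truncated network $\bar f=[f]_M$.

Let $m=\lceil\beta\rceil+1$, and let $\mathsf S$ be the tensor-product cardinal B-spline of degree $m$, supported on $[0,m+1]^d$. By \citet[Lemma~1]{suzuki}, for every $\epsilon\in(0,1)$ there is a ReLU network $\check{\mathsf S}$ that vanishes outside $[0,m+1]^d$ and satisfies $\|\check{\mathsf S}-\mathsf S\|_\infty\le\epsilon$. Its depth is $O(\log(2/\epsilon))$, and its width and weights are bounded in terms of $m$ and $d$.

Fix an integer $J\ge0$. Take $\epsilon=\epsilon_02^{-J\beta}$, where $\epsilon_0(\beta,d)$ is the small constant in Lemma~\ref{lem:features}. For $0\le l\le J$, let $\varphi_l(x)$ be the vector with the $p_l=(2^l+m)^d$ entries
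\[
\varphi_{l,z}(x)=\max\{\check{\mathsf S}(2^lx-z),0\},\qquad z\in\{-m,\dots,2^l-1\}^d .
\]
Our network is $f_w(x)=\langle w,\phi(x)\rangle$, where
\begin{equation}\label{eq:net}
\phi=(a_l\varphi_l)_{l=0}^J,\qquad
a_l=\omega_l\,2^{-l\beta-(J-l)d/2},\qquad
\omega_l=\min\{1+l,\ 1+J-l,\ \sqrt{1+J}\}.
\end{equation}
It has depth $O(J+1)$, width $O(2^{Jd})$ and $p=\sum_lp_l=O(2^{Jd})$ trainable coordinates. These are the sizes allowed by Assumption~2 of \citet{ge} at accuracy $2^{-J\beta}$.

\subsection{Stochastic Gradient Langevin Dynamics}

Fix a number of steps $K$, a total time $T$, an inverse temperature $\gamma$, and a diagonal matrix $\Theta\succeq0$ of additional temperatures. We use the step sizes $\eta_k=\eta_0(1-k/K)$ with $\eta_0=2T/(K+1)$, so that $\sum_{k<K}\eta_k=T$. Starting from $w_0\sim\mN(w^\circ,(T/\gamma)I)$, the update is
\begin{equation}\label{eq:sgld}
w_{k+1}=w_k-\eta_kg_k+\Sigma_k^{1/2}\xi_{k+1},\qquad
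\Sigma_k=2\eta_k\{\gamma^{-1}I+(1-k/K)\Theta\}.
\end{equation}
The $\xi_k$ are independent standard Gaussian vectors, and $g_k$ is the clipped mini-batch gradient defined next.

\subsection{Gradient Clipping}

Let $\ell(y,\cdot)$ be convex with right derivative $\psi(y,\cdot)$, and put $\Psi(y)=\sup_{|t|\le M}|\psi(y,t)|$. For a level $\lambda\ge1$, define
\[
\psi_\lambda(y,t)=\begin{cases}[\psi(y,t)]_\lambda,&|t|\le M,\\ \lambda\operatorname{sign}(t),&|t|>M,\end{cases}
\qquad
\ell_\lambda(y,t)=\int_0^t\psi_\lambda(y,s)\,ds .
\]
The training loss $\ell_\lambda$ is convex and $\lambda$-Lipschitz; compare \citet{song}. The bias it causes is measured by
\[
\Delta_n=\frac{2M}{n}\sum_{i=1}^n\{\Psi(Y_i)-\lambda\}_+,\qquad \Delta=\bE\Delta_n .
\]
Both quantities vanish when $\Psi\le\lambda$.

Write $\|g\|_\Theta=\|(I+\gamma\Theta)^{-1/2}g\|_2$. At each step, draw a fresh uniform subset $\mathcal B_k$ of $b$ indices and set
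\[
g_k=\frac1b\sum_{i\in\mathcal B_k}\frac{g_{k,i}}{\max\{1,\|g_{k,i}\|_\Theta/\tau\}},\qquad
g_{k,i}=\psi_\lambda(Y_i,f_{w_k}(X_i))\,\nabla_wf_{w_k}(X_i).
\]
For $\Theta=0$ and $w^\circ=0$, this is Algorithm~1 of \citet{ge} applied to $\ell_\lambda$, with their terminal-decay step sizes.

\section{Theoretical Results}\label{sec:theory}

Let $\mQ_k$ be the law of $w_k$ given the sample, and write $\nu[h]=\int h\,d\nu$. The constants $c,C$ depend only on $\beta,d,B$ and the constants in the assumptions. In particular, they do not depend on $n,\mu,\lambda,b,K,J$ or otherwise on the law of $X$.

\subsection{Excess Risk Bound}

\begin{assumption}[Bernstein condition]\label{ass:bern}
For every measurable $f$ with $\|f\|_\infty\le M$, the variable $h_f=\ell(Y,f(X))-\ell(Y,f^*(X))-\mE(f)$ satisfies
$\bE|h_f|^j\le\frac{j!}{2}K_B\,\mE(f)\,C_B^{j-2}$ for all integers $j\ge2$. We put $\kappa=1/(K_B+C_B)$.
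\end{assumption}

\begin{assumption}[Convexity and smoothness]\label{ass:convex}
The loss is convex in its second argument, $f^*\in\mathcal H^\beta(B)$, and $\mE(f)\le C_R\|f-f^*\|_\infty^2$ whenever $\|f\|_\infty\le M$.
\end{assumption}

Assumption~\ref{ass:bern} is the Bernstein condition of \citet{ge} for bounded predictors. The last part of Assumption~\ref{ass:convex} plays the role of their bound $\mE(f)\lesssim\epsilon_n^2$. The two assumptions give $0\le\mE(\bar f)\le4M^2C_R$ for every $f$.

\begin{remark}[Examples]\label{rem:ex}
Suppose that the conditional excess loss given $X=x$ lies between two positive multiples of $\{t-f^*(x)\}^2$ for $|t|\le M$, and that $\bE\{\Psi(Y)^j\mid X\}\le j!\Lambda^j$ for all $j\ge1$. Then the quadratic upper bound holds. So does Assumption~\ref{ass:bern}, because
\[
\bE|h_f|^j\le j!(2\Lambda)^j(2M)^{j-2}\,\bE(f-f^*)^2(X).
\]
For the check, Huber and logistic losses, and for least squares with bounded responses, $\Psi$ is bounded. A fixed $\lambda$ then gives $\Delta=0$. For least squares with subexponential noise, $\lambda=\max\{1,2\Lambda\log n\}$ gives $\Delta\le8M\Lambda/n$. Gaussian regression can also be handled with a fixed $\lambda$ by using the Huber loss, which has the same target and an excess risk equivalent to the squared $L_2$ error.
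\end{remark}

We keep the reference law of \citet{ge}, namely the terminal law $\mP=\mN(w^\circ,(3T/\gamma)I)$ of driftless SGLD with $\Theta=0$. Instead of bounding $\KL(\mQ_K\|\mP)$ along the path, we bound it jointly with the empirical risk. The resulting oracle inequality has no trajectory-dependent term.

\begin{lemma}[Oracle inequality for the last iterate]\label{lem:oracle}
Let Assumptions~\ref{ass:bern} and~\ref{ass:convex} hold. Let $f_w=\langle w,\phi\rangle$ for any fixed $\phi:[0,1]^d\to\bR^p$ with $\|\phi(x)\|_2\le\Phi$ and $\lambda\|\phi(x)\|_\Theta\le\tau$ for all $x$, and let $\gamma\le\kappa n$. Let $\nu$ be a nonrandom law with bounded density and bounded support, on which $\|f_w\|_\infty\le M$. Then there is a function $U$ of the sample with $\bE e^U\le1$ such that
\begin{align*}
\mQ_K[\mE(\bar f_w)]\le{}&3\nu[\mE(f_w)]+\frac{2\KL(\nu\|\mP)+5p}{\gamma}+\frac{2\nu[\|w-w^\circ\|_2^2]}{T}\\
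&+20\eta_0\lambda^2\Phi^2+40\tr\Theta+4\Delta_n+\frac{4U}{\kappa n}.
\end{align*}
\end{lemma}

For the network \eqref{eq:net}, write $N=2^{Jd}$ and $r=2^{-2J\beta}$, and choose
\begin{equation}\label{eq:tune}
w^\circ=0,\quad \gamma=T=\frac{\kappa N}{r},\quad K\ge\lambda^2n^2,\quad
\tau=4\lambda\Big\{\sum_{l=0}^J\frac{a_l^2}{1+\gamma\Theta_l}\Big\}^{1/2}.
\end{equation}
Here $\Theta_l$ is the entry of $\Theta$ on level $l$. We consider two schedules:
\[
\text{(I)}\quad\Theta_l=0,\qquad\qquad
\text{(II)}\quad\Theta_l=\gamma^{-1}2^{(J-l)d}\omega_l^{-2}.
\]
Schedule I is ordinary SGLD. Schedule II adds noise mainly on the coarse levels, which have few coordinates and can tolerate it.

\begin{theorem}[Unconditional optimal rate for H\"older regression]\label{thm:main}
Let Assumptions~\ref{ass:bern} and~\ref{ass:convex} hold and let $2^{J(2\beta+d)}\le n$. Use \eqref{eq:tune}, either schedule, and any batch size $1\le b\le n$. Then
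\[
\bE\,\mE(\bar f_{w_K})\le C2^{-2J\beta}+4\Delta,
\]
and, with probability at least $1-\delta$,
\[
\mQ_K[\mE(\bar f_w)]\le C2^{-2J\beta}+4\Delta_n+\frac{4\log(1/\delta)}{\kappa n}.
\]
In particular, if $J$ is as large as allowed and $\lambda$ is chosen as in Remark~\ref{rem:ex}, then
\[
\bE\,\mE(\bar f_{w_K})\le Cn^{-2\beta/(2\beta+d)} .
\]
\end{theorem}

\begin{remark}[The gradient condition can fail]
\citet{ge} require $\gamma G_K$ to be polylogarithmic, where $G_K=\sum_k\eta_k\bE(\|g_k\|_\infty^2\mid Z_1,\dots,Z_n)$. Take the check loss, schedule I, $b=1$ and the largest $J$. Every step then has $\|g_k\|_\infty^2\ge ca_J^2=cr$, so $\gamma G_K\ge cnN$. Thus Theorem~\ref{thm:main} gives the optimal rate in a case where their condition fails by a power of $n$.
\end{remark}

The hidden layers need not be frozen. View $\phi=\phi_{\theta^\circ}$ as a fully connected ReLU network with parameter vector $\theta^\circ$, including its zero entries. Let $\theta^A$ be obtained by multiplying the last hidden affine map by $A\ge1$.

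\begin{theorem}[Training all weights]\label{thm:all}
In the setting of Theorem~\ref{thm:main}, apply \eqref{eq:sgld} to all parameters $(w,\theta)$ of $\langle w,\phi_\theta\rangle$, with gradients computed by backpropagation. Use the center $(0,\theta^A)$, total time $T/A^2$, threshold $A\tau$, the same $\gamma$, and $\Theta$ extended by zero. There is a constant $C_*$ such that, if $A\ge(nK)^{C_*}$, the conditional mean excess risk of the truncated output is at most
\[
\mQ_K[\mE(\bar f_w)]+(C+\Delta)/n
\]
for every sample, where $\mQ_K$ is the law in Theorem~\ref{thm:main}.
\end{theorem}

The rescaling is a form of lazy training \citep{chizat}: the hidden weights are updated but move very little.

\subsection{Differential Privacy Guarantee}

\begin{definition}[\citealp{dong}]
A mechanism is $\mu$-GDP if, for any two datasets differing in one record, the trade-off function between its two output laws is at least that between $\mN(0,1)$ and $\mN(\mu,1)$.
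\end{definition}

\begin{proposition}[Privacy guarantee]\label{prop:priv}
For any model and $b=n$, the trajectory $(w_0,\dots,w_K)$ of \eqref{eq:sgld} is $(2\tau\sqrt{\gamma T}/n)$-GDP.
\end{proposition}

The rescaling in Theorem~\ref{thm:all} leaves this parameter unchanged. For $x>0$, define
\[
\rho_{\rm I}(x)=\begin{cases}x^{-2\beta/(\beta+d)},&\beta<d/2,\\ \{x^{-1}\log(e+x)\}^{2/3},&\beta=d/2,\\ x^{-4\beta/(4\beta+d)},&\beta>d/2,\end{cases}
\qquad
\rho_{\rm II}(x)=\begin{cases}x^{-2\beta/(\beta+d)},&\beta<d,\\ x^{-1}\log^{3/2}(e+x),&\beta=d,\\ x^{-1},&\beta>d.\end{cases}
\]

\begin{theorem}[Joint statistical and privacy guarantees]\label{thm:joint}
Let Assumptions~\ref{ass:bern} and~\ref{ass:convex} hold, let $\mu>0$, and take $b=n$. With the tuning \eqref{eq:tune}, choose the largest $J\ge0$ such that $2^{J(2\beta+d)}\le n$ and $2\tau\gamma\le n\mu$. If there is none, output zero. The algorithm is $\mu$-GDP, and
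\[
\bE\,\mE(\bar f_{w_K})\le C\big\{n^{-2\beta/(2\beta+d)}+\rho(n\mu/\lambda)+\Delta\big\},
\]
where $\rho=\rho_{\rm I}$ under schedule I and $\rho=\rho_{\rm II}$ under schedule II. The same holds for the fully trained network of Theorem~\ref{thm:all}.
\end{theorem}

For fixed $\mu$ and $\lambda=O(\log n)$, both privacy terms are $o(n^{-2\beta/(2\beta+d)})$. Ordinary SGLD therefore attains the exact nonprivate rate at every fixed privacy level. Schedule II matters when $\mu$ is small. Level-dependent noise is familiar from private synthetic data \citep{boed}, where a similar change of regime occurs when smoothness equals dimension \citep{ding}.

\begin{remark}[Mini-batches]
Under schedule I with fixed $\mu$, let $b\to\infty$ and $b/n\to0$. Keep $J$ as in Theorem~\ref{thm:joint} and enlarge $\tau$ to $n\mu/(\sqrt2\gamma)$. Clipping is inactive for the network \eqref{eq:net}, so the risk bound is unaffected. Corollary~3(ii) of \citet{ge} then gives asymptotic $\mu$-GDP.
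\end{remark}

\begin{corollary}[Low-dimensional covariates]\label{cor:dim}
Suppose that, for some $0<d_*\le d$ and every $l$, the support of $X$ meets at most $C_X2^{ld_*}$ dyadic cubes of side $2^{-l}$. Replace $d$ by $d_*$ in $a_l$, $N$, $\Theta$ and the choice of $J$. Then the bounds of Theorems~\ref{thm:main} and~\ref{thm:joint} for $\bar f_{w_K}$ hold with $d_*$ in place of $d$, with constants depending also on $d_*$ and $C_X$. The support need not be known.
\end{corollary}

The term $1/(n\mu)$ is caused by regions of small probability. It disappears under the following condition, which holds in Remark~\ref{rem:ex} when $X$ has a density bounded below.

\begin{assumption}[Regular design]\label{ass:reg}
$\mE(f)\ge c_R\int_{[0,1]^d}(f-f^*)^2dx$ whenever $\|f\|_\infty\le M$.
\end{assumption}

We use restarts, as in private optimization under growth conditions \citep{asi}. Take $\phi=\varphi_J$, $\Theta=0$, $\tau=2\lambda$, $K\ge\lambda^2n^2$ and $T=DN$, with $D$ a constant fixed in the proof. Choose the largest $J\ge0$ with
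\begin{equation}\label{eq:Jreg}
4N/r\le n,\qquad 16\lambda\sqrt{\kappa D}\,Nr^{-1/2}\le n\mu,
\end{equation}
and output zero if there is none. Put $j_*=\lceil J\beta\rceil+1$ and $r_j=4^{j_*-j}r$. For $j=1,\dots,j_*$, stage $j$ runs full-batch SGLD with $\gamma_j=\kappa N/r_j$ on $n_j=\lfloor n2^{j-j_*-1}\rfloor$ unused observations. The first stage is centered at zero. Each later stage is centered at the preceding last iterate, with coordinates truncated at the constant $C_0$ of Lemma~\ref{lem:features}.

\begin{theorem}[Optimal rate under a regular design]\label{thm:regular}
Under Assumptions~\ref{ass:bern}--\ref{ass:reg}, the restarted algorithm is $\mu$-GDP. For every $\beta>0$, its final truncated network $\hat f$ satisfies
\[
\bE\,\mE(\hat f)\le C\big\{n^{-2\beta/(2\beta+d)}+(n\mu/\lambda)^{-2\beta/(\beta+d)}+\Delta\big\}.
\]
\end{theorem}

For $d=1$, these are the exponents that \citet{ccv} obtain, up to logarithms, under $(\varepsilon,\delta)$-privacy for Gaussian regression with uniform design.

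\subsection{Minimax Optimality}

Fix a convex loss and response laws $(P_t)_{|t|\le B}$. Suppose that $\Psi\le\Lambda$ almost surely under each $P_t$ and that, for $|s|\le M$ and positive constants $c_0,c_1,c_2$,
\[
c_0(s-t)^2\le P_t[\ell(\cdot,s)-\ell(\cdot,t)]\le c_1(s-t)^2,\qquad \KL(P_t\|P_{t'})\le c_2(t-t')^2 .
\]
Examples are least squares with responses $\pm M$, the logistic model, and the check or Huber loss with a suitably centered Gaussian location family.

Let $\mathfrak M$ contain all laws with $Y\mid X\sim P_{f^*(X)}$ and $f^*\in\mathcal H^\beta(B)$. Let $\mathfrak M_0$ be the submodel with uniform $X$. By Remark~\ref{rem:ex}, Assumptions~\ref{ass:bern} and~\ref{ass:convex} hold uniformly on $\mathfrak M$, and Assumption~\ref{ass:reg} holds on $\mathfrak M_0$. Write $\mathfrak R(\cdot)$ for the minimax expected excess risk over $\mu$-GDP estimators with values in $[-M,M]$.

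\begin{theorem}[Minimax rates]\label{thm:lower}
Uniformly in $n\ge2$ and $\mu>0$,
\begin{align*}
\mathfrak R(\mathfrak M_0)&\asymp\min\big\{1,\ n^{-2\beta/(2\beta+d)}+(n\mu)^{-2\beta/(\beta+d)}\big\},\\
\mathfrak R(\mathfrak M)&\asymp\min\big\{1,\ n^{-2\beta/(2\beta+d)}+(n\mu)^{-\min\{1,2\beta/(\beta+d)\}}\big\}\qquad(\beta\ne d).
\end{align*}
The first rate is attained by restarted SGLD and the second by schedule II. The lower bound in the second line also holds at $\beta=d$.
\end{theorem}

\section{Conclusion}\label{sec:con}

For convex losses, SGLD on a suitable deep ReLU network attains the H\"older rate in polynomial time without assumptions on its trajectory. With level-dependent temperatures or restarts, it also attains the optimal dependence on the privacy level.

The results do not cover feature learning from a centered Gaussian initialization of the hidden layers. The tuning uses $\beta$ and the constants in the assumptions. The finite-sample GDP guarantee uses full batches, and for unbounded scores the privacy term carries the factor $\lambda$. For arbitrary designs, a gap of $\log^{3/2}(n\mu)$ in the privacy term remains at $\beta=d$. We have not studied numerical performance.

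\appendix
\section{Proofs}

\subsection{The free energy of the last iterate}

The next lemma combines the Wasserstein analysis of \citet{durmus} with the tail-averaging argument of \citet{shamir}, in the weighted form used by \citet{defazio}.

\begin{lemma}\label{lem:free}
Let $F:\bR^p\to\bR$ be convex and $\sqrt V$-Lipschitz. Let $w_0\sim\mN(0,(T/\gamma)I)$ and
$w_{k+1}=w_k-\eta_k\hat g_k+\sqrt{2\eta_k/\gamma}\,\xi_{k+1}$.
Here $\hat g_k$ depends on $w_k$ and on fresh randomness independent of $\xi_{k+1}$, with $\bE(\hat g_k\mid w_k)\in\partial F(w_k)$ and $\bE(\|\hat g_k\|_2^2\mid w_k)\le V$. Let $\mQ_k$ be the law of $w_k$ and $\mP=\mN(0,(3T/\gamma)I)$. For every $\nu$ with bounded density and finite second moment,
\[
\mQ_K[F]+\frac{\KL(\mQ_K\|\mP)}\gamma\le\nu[F]+\frac{\KL(\nu\|\mP)}\gamma+\frac{\nu[\|w\|_2^2]}T+\frac{5p}{2\gamma}+10\eta_0V .
\]
\end{lemma}

\begin{proof}
Let $W$ be the 2-Wasserstein distance, $H(\nu)=\int\log(d\nu/dw)\,d\nu$, and $\mF(\nu)=\nu[F]+H(\nu)/\gamma$. Each $\mQ_k$ has a bounded density and a finite second moment, so $\mF_k=\mF(\mQ_k)$ is finite.

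\emph{One step.} Let $\tilde\mQ_k$ be the law of $w_k-\eta_k\hat g_k$. Couple $\mQ_k$ and $\nu$ optimally, independently of the fresh randomness. Expanding the square and using convexity gives
\[
2\eta_k(\mQ_k[F]-\nu[F])\le W^2(\mQ_k,\nu)-W^2(\tilde\mQ_k,\nu)+\eta_k^2V .
\]
Lemma~5 of \citet{durmus} states that if $\varrho,\nu$ have finite second moments, $H(\nu)<\infty$ and $\varrho_t=\varrho*\mN(0,2tI)$, then
\[
2t\{H(\varrho_t)-H(\nu)\}\le W^2(\varrho,\nu)-W^2(\varrho_t,\nu).
\]
Apply it with $\varrho=\tilde\mQ_k$ and $t=\eta_k/\gamma$. The Lipschitz property gives
$\mQ_{k+1}[F]-\mQ_k[F]\le\eta_kV+\sqrt{2pV\eta_k/\gamma}$. Together these bounds yield
\begin{equation}\label{eq:evi}
2\eta_k\{\mF_{k+1}-\mF(\nu)\}\le W^2(\mQ_k,\nu)-W^2(\mQ_{k+1},\nu)+2\eta_ke_k,
\end{equation}
where $e_k=\frac32\eta_kV+\sqrt{2pV\eta_k/\gamma}$.

\emph{Tail averages.} With sums over $j\le k<K$, define
\[
S_j=\sum\eta_k,\qquad E_j=\sum\eta_ke_k,\qquad \bar\mF_j=S_j^{-1}\sum\eta_k\mF_{k+1}.
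\]
For $j\ge1$, summing \eqref{eq:evi} with $\mQ_j$ in place of $\nu$ gives $\mF_j\ge\bar\mF_j-E_j/S_j$. Since $S_{j-1}\bar\mF_{j-1}=\eta_{j-1}\mF_j+S_j\bar\mF_j$, it follows that
\[
\bar\mF_j\le\bar\mF_{j-1}+E_j(S_j^{-1}-S_{j-1}^{-1}).
\]
Sum over $j$, note that $\bar\mF_{K-1}=\mF_K$, and bound $\bar\mF_0$ by summing \eqref{eq:evi} for $\nu$ itself. We obtain
\begin{equation}\label{eq:last}
\mF_K+\frac{W^2(\mQ_K,\nu)}{2T}\le\mF(\nu)+\frac{W^2(\mQ_0,\nu)}{2T}+\sum_{k<K}\frac{\eta_ke_k}{S_k}.
\end{equation}
Here $\eta_k/S_k=2/(K-k+1)$ and $e_k\le e_0\sqrt{1-k/K}$. The last sum is therefore at most $4e_0\le10\eta_0V+2p/\gamma$.

\emph{Relative entropy.} For a constant $c'$ not depending on $\varrho$,
\[
\KL(\varrho\|\mP)/\gamma=H(\varrho)/\gamma+c'+\varrho[\|w\|_2^2]/(6T).
\]
Moreover, $\mQ_K[\|w\|_2^2]\le2W^2(\mQ_K,\nu)+2\nu[\|w\|_2^2]$. The independent coupling gives $W^2(\mQ_0,\nu)\le\nu[\|w\|_2^2]+pT/\gamma$. Substituting these facts into \eqref{eq:last} proves the lemma.
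\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}

Condition on the sample and put
\[
F(w)=\frac1n\sum_{i=1}^n\{\ell_\lambda(Y_i,f_w(X_i))-\ell_\lambda(Y_i,f^*(X_i))\}.
\]
We have $\ell_\lambda(y,t)\ge\ell_\lambda(y,[t]_M)$, and $|\psi-\psi_\lambda|\le(\Psi-\lambda)_+$ on $[-M,M]$. Hence
\begin{equation}\label{eq:compare}
\mE_n(\bar f_w)\le F(w)+\Delta_n\ \text{ for all }w,\qquad
F(w)\le\mE_n(f_w)+\Delta_n\ \text{ if }\|f_w\|_\infty\le M .
\end{equation}
Norm clipping is inactive, so $g_k$ is an unbiased subgradient of $F$. In distribution, \eqref{eq:sgld} is the recursion of Lemma~\ref{lem:free}, translated by $w^\circ$, with
\[
\hat g_k=g_k+(2\Theta/\eta_0)^{1/2}\zeta_k,\qquad V=\lambda^2\Phi^2+2\tr\Theta/\eta_0,
\]
where the $\zeta_k$ are independent standard Gaussian vectors.

The rest is the usual PAC--Bayesian argument \citep{catoni}. Assumption~\ref{ass:bern} gives
\[
\log\bE e^{\pm\kappa h_f}\le\frac{\kappa^2K_B\mE(f)}{2(1-\kappa C_B)}=\frac\kappa2\mE(f).
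\]
Define
\[
U_1=\log\mP\big[e^{\kappa n\{\mE(\bar f_w)/2-\mE_n(\bar f_w)\}}\big],\qquad
U_2=\kappa n\,\nu\big[\mE_n(f_w)-\tfrac32\mE(f_w)\big].
\]
By Fubini's theorem and Jensen's inequality, $\bE e^{U_1}\le1$ and $\bE e^{U_2}\le1$. Thus $U=(U_1+U_2)/2$ satisfies $\bE e^U\le1$. The Donsker--Varadhan inequality, $\gamma\le\kappa n$ and \eqref{eq:compare} give
\[
\tfrac12\mQ_K[\mE(\bar f_w)]\le\mQ_K[F]+\frac{\KL(\mQ_K\|\mP)}{\gamma}+\Delta_n+\frac{U_1}{\kappa n}.
\]
Apply Lemma~\ref{lem:free}, and then use $\nu[F]\le\frac32\nu[\mE(f_w)]+\Delta_n+U_2/(\kappa n)$. \qed

\subsection{Properties of the hidden layers}

\begin{lemma}\label{lem:features}
For sufficiently small $\epsilon_0(\beta,d)$, the following statements hold for all $J$ and all $f^*\in\mathcal H^\beta(B)$.
\begin{itemize}
\item[(a)] $1/2\le\|\varphi_l(x)\|_1\le2$ for all $x\in[0,1]^d$ and $l\le J$.
\item[(b)] There are vectors $v_l$ with $\|v_l\|_\infty\le C2^{-l\beta}$ and $\|f^*-\sum_{l\le J}\langle v_l,\varphi_l\rangle\|_\infty\le C\sqrt r$. There is also a vector $u$ with $\|u\|_\infty\le C_0$ and $\|f^*-\langle u,\varphi_J\rangle\|_\infty\le C\sqrt r$.
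\item[(c)] For all $v\in\bR^{p_J}$, $\sum_z\min(v_z^2,1)\le CN\int_{[0,1]^d}\min\{\langle v,\varphi_J(x)\rangle^2,1\}\,dx$.
\end{itemize}
\end{lemma}

\begin{proof}
We use standard facts about the splines $\mathsf S_{l,z}=\mathsf S(2^l\cdot-z)$ on the unit cube \citep{deboor}. They are nonnegative and sum to one. Their spans increase with $l$ and contain all polynomials of coordinate degree at most $m$. On a dyadic cell of side $2^{-l}$, the $(m+1)^d$ nonzero splines form a basis of these polynomials. By scaling and equivalence of norms, their coefficients are bounded by $C$ times the supremum, or the normalized $L_2$ norm, of the polynomial on that cell.

Only the same $(m+1)^d$ features can be nonzero on the cell, and $|\varphi_{l,z}-\mathsf S_{l,z}|\le\epsilon$. This proves (a) when $(m+1)^d\epsilon_0\le1/2$.

For (b), let $P_I$ be the Taylor polynomial of $f^*$ of degree $\lceil\beta\rceil-1$ at the center of a level-$l$ cell $I$. For each $z$, choose a cell $I(z)$ in the support of $\mathsf S_{l,z}$. Let $s_l$ be the spline whose $z$th coefficient is that of $P_{I(z)}$. On any cell $I$ in this support, $|P_I-P_{I(z)}|\le C2^{-l\beta}$, so the $z$th coefficients of the two polynomials differ by at most $C2^{-l\beta}$. Hence $|s_l-P_I|\le C2^{-l\beta}$ on $I$, and $\|s_l-f^*\|_\infty\le C2^{-l\beta}$.

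Let $v_l$ be the level-$l$ coefficients of $s_l-s_{l-1}$, with $s_{-1}=0$, and let $u$ be those of $s_J$. They have the stated sizes. Replacing the splines by the features changes either sum by at most $C\epsilon$.

For (c), let $v_I$ be the coefficients active on a level-$J$ cell $I$, and let $P$ be the polynomial they define. Then $|P|\le\|v_I\|_\infty$ on $I$, while the normalized $L_2$ norm of $P$ is at least $c\|v_I\|_\infty$. Therefore $|P|\ge(c/2)\|v_I\|_\infty$ on a fraction at least $3c^2/4$ of $I$. If $(m+1)^d\epsilon_0\le c/4$, then $|\langle v,\varphi_J\rangle|\ge(c/4)\|v_I\|_\infty$ on that set. Summing over the cells proves (c).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dim}}

By Lemma~\ref{lem:features}(a), $\lambda\|\phi(x)\|_\Theta\le\tau/2$. We may take $\Phi^2=4\sum_la_l^2\le C$, since $a_l\le(1+l)2^{-l\beta}$. Also $\gamma\le\kappa n$, $1/n\le r$ and $\sum_l\omega_l^{-2}\le5$.

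Let $\nu$ be uniform on the box with center $(v_l/a_l)_l$ and half-width $h_l=2^{-(\beta+2)(J-l)}$ on level $l$. Because $\omega_l\le2^{J-l}$, we have $a_lh_l\le\sqrt r\,2^{-(J-l)}$. By Lemma~\ref{lem:features}, $\|f_w-f^*\|_\infty\le C\sqrt r$ throughout the box. If this bound exceeds one, the theorem follows from $\mE(\bar f)\le4M^2C_R$. Otherwise $\nu$ is admissible in Lemma~\ref{lem:oracle}, and $\nu[\mE(f_w)]\le Cr$.

Using $p_l\le C2^{ld}$ and $\mP=\mN(0,3I)$, we find
\begin{align*}
\nu[\|w\|_2^2]&\le p+C\sum_l2^{ld}\,2^{(J-l)d}\omega_l^{-2}\le CN,\\
\KL(\nu\|\mP)&=\sum_lp_l\log\frac{\sqrt{6\pi}}{2h_l}+\frac{\nu[\|w\|_2^2]}6\le C\sum_l2^{ld}(1+J-l)+CN\le CN .
\end{align*}
Under either schedule, $\tr\Theta\le CN/\gamma$. Finally, $\eta_0\lambda^2\Phi^2\le C\gamma/n^2\le Cr$. Since $N/\gamma=N/T=r/\kappa$, Lemma~\ref{lem:oracle} gives
\[
\mQ_K[\mE(\bar f_w)]\le Cr+4\Delta_n+4U/(\kappa n).
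\]
The bounds $\bE U\le0$ and $\Pr\{U>\log(1/\delta)\}\le\delta$ complete the proof of the theorem.

Under the hypothesis of Corollary~\ref{cor:dim}, at most $C2^{ld_*}$ features on level $l$ are nonzero on the support of $X$. The other coordinates almost surely affect neither the gradients nor the risk. The active coordinates therefore follow \eqref{eq:sgld} for the reduced feature vector. Supremum norms are needed only on the support, since $\mE$ and $\mE_n$ depend only on values there. The calculation above uses $d$ only through the tuning and the bound on $p_l$, so it applies with $d_*$. The proof of Theorem~\ref{thm:joint} below then uses only the tuning. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $\Pi$ denote a bound of the form $(nK)^C$, whose exponent may change from line to line but does not depend on $A$. Condition on the sample.

Use the coordinates $v=(u,\vartheta)=A(w,\theta-\theta^A)$. By homogeneity of the ReLU, the network is
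\[
f^A_v=\langle u,\phi_{\theta^\circ+R\vartheta/A}\rangle,
\]
where $R$ divides the entries of the last hidden layer by $A$ and leaves the others unchanged. In these coordinates the algorithm is \eqref{eq:sgld} for $f^A_v$, with the original $T,\gamma,\tau$ and with $v_0\sim\mN(0,I)$. We compare it with an auxiliary chain in which $u_k$ follows the algorithm of Theorem~\ref{thm:main} and $\vartheta_k$ receives only noise. All expectations below refer to the auxiliary chain.

We have $\bE\|v_k\|_2^2\le\Pi$. Thus the event $\Omega_k=\{\|v_k\|_2\le A^{1/4}\}$ fails with probability at most $\Pi A^{-1/2}$. On $\Omega_k$, each hidden parameter differs from its value in $\theta^\circ$ by at most $A^{-3/4}$, which is below the reciprocal of the width when $C_*$ is large.

The network $\phi_{\theta^\circ}$ has depth $O(\log n)$ and width $O(n)$. Its first-layer parameters are $O(2^J)$. Its later weight matrices have bounded absolute row sums, and these remain bounded under such a perturbation. Hence the activations, the backpropagated derivatives and the Lipschitz constant in $\theta$ are at most $\Pi$ in this neighborhood. On $\Omega_k$, uniformly in $x$,
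\begin{equation}\label{eq:close}
|f^A_{v_k}-f_{u_k}|\le\epsilon_A:=\Pi A^{-1/2},\qquad
\|\nabla_vf^A_{v_k}-(\phi,0)\|_2\le\Pi A^{-3/4}.
\end{equation}
Since $\lambda\|\phi\|_\Theta\le\tau/2$ and $\tau\ge1/\Pi$, clipping is inactive on $\Omega_k$ for large $C_*$.

Put $t_i=f_{u_k}(X_i)$. On $\Omega_k$, monotonicity of $\psi_\lambda$ shows that the two gradients for observation $i$ differ in norm by at most
\[
\Pi\{A^{-3/4}+\psi_\lambda(Y_i,t_i+\epsilon_A)-\psi_\lambda(Y_i,t_i-\epsilon_A)\}.
\]
The variable $t_i$ has a density bounded by $\Pi$. Indeed, its last Gaussian increment, or its initial value when $k=0$, has variance at least
\[
\min\{1,2\eta_{K-1}/\gamma\}\,\|\phi(X_i)\|_2^2\ge1/\Pi
\]
by Lemma~\ref{lem:features}(a). Also,
\[
\int_\bR\{\psi_\lambda(y,t+\epsilon_A)-\psi_\lambda(y,t-\epsilon_A)\}\,dt=4\lambda\epsilon_A .
\]
All clipped gradients have Euclidean norm at most $\Pi$, and $\mathcal B_k$ is independent of $v_k$. Thus the difference $d_k$ of the two mini-batch gradients at $v_k$ satisfies $\bE\|d_k\|_2^2\le\Pi A^{-1/2}$.

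Given the batches, the two chains have Gaussian transitions with the same covariance $\Sigma_k\succeq(2\eta_k/\gamma)I$. By the chain rule, the divergence of the auxiliary path law from the actual one is at most
\[
\frac\gamma4\sum_k\eta_k\bE\|d_k\|_2^2\le\Pi A^{-1/2}\le n^{-2}
\]
for large $C_*$. By Pinsker's inequality, replacing one chain by the other changes the mean of the bounded variable $\mE(\bar f^A_{v_K})$ by at most $C/n$.

Finally, on $\Omega_K$, \eqref{eq:close} gives
\[
\mE(\bar f^A_{v_K})\le\mE(\bar f_{u_K})+\epsilon_A\bE\Psi(Y),\qquad \bE\Psi(Y)\le\lambda+\Delta .
\]
For large $C_*$, both $\lambda\epsilon_A$ and $\Pr(\Omega_K^c)$ are at most $1/n$. \qed

\subsection{Proofs of Proposition~\ref{prop:priv} and Theorem~\ref{thm:joint}}

Given $w_k$, replacing one record moves the mean of $w_{k+1}$ by at most $2\eta_k\tau/n$ in the norm $\|\cdot\|_\Theta$. Moreover,
\[
\Sigma_k\succeq2\eta_k(1-k/K)\gamma^{-1}(I+\gamma\Theta).
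\]
Step $k$ is therefore a Gaussian mechanism that is $\mu_k$-GDP with $\mu_k^2=2\eta_0\gamma\tau^2/n^2$. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP \citep{dong}. Since $K\eta_0\le2T$, the proposition follows. With $T=\gamma$, it gives the privacy claim of Theorem~\ref{thm:joint}.

Substituting \eqref{eq:net} into \eqref{eq:tune} gives
\[
\frac{\tau\gamma}{\lambda}\le\frac{4\kappa}r\Big\{N\sum_l\omega_l^2\,2^{l(d-2\beta)}\Big\}^{1/2}\quad\text{(I)},\qquad
\frac{\tau\gamma}{\lambda}\le\frac{4\kappa}r\Big\{\sum_l\omega_l^4\,2^{2l(d-\beta)}\Big\}^{1/2}\quad\text{(II)}.
\]
Use $\omega_l\le1+J-l$ when the exponent is positive, $\omega_l\le\sqrt{1+J}$ when it is zero, and $\omega_l\le1+l$ when it is negative. In these three cases, $\tau\gamma/\lambda$ is at most a constant times
\begin{align*}
\text{(I)}&\qquad 2^{J(\beta+d)},\qquad (1+J)\,2^{J(2\beta+d/2)},\qquad 2^{J(2\beta+d/2)};\\
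\text{(II)}&\qquad 2^{J(\beta+d)},\qquad (1+J)^{3/2}\,2^{2J\beta},\qquad 2^{2J\beta}.
\end{align*}

Put $x=n\mu/\lambda$. If no $J$ is admissible, then $x\le C$ and the bound is trivial. Otherwise $J+1$ violates one of the two constraints. If it violates the first, then $r\le Cn^{-2\beta/(2\beta+d)}$. If it violates the second, then $x$ is at most a constant times the relevant displayed quantity, and so $r\le C\rho(x)$. In the two logarithmic cases, we use here that either $r\le1/x\le C\rho(x)$ with $x\ge1$, or $1+J\le C\log(e+x)$. Theorems~\ref{thm:main} and~\ref{thm:all} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

If no $J$ is admissible, the bound is trivial. Otherwise $\sum_jn_j\le n$, and \eqref{eq:Jreg} gives $n2^{j-j_*-1}\ge1$. Hence $n_j\ge n2^{j-j_*-2}\ge N/r_j$, and
\[
\gamma_j\le\kappa n_j,\qquad
\frac{2\tau\sqrt{\gamma_jT}}{n_j}\le\frac{16\lambda\sqrt{\kappa D}\,N}{n\sqrt r}\le\mu .
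\]
A record enters at most one stage. Earlier stages do not depend on it, and later ones are post-processing. Proposition~\ref{prop:priv} therefore gives $\mu$-GDP.

Take $u$ from Lemma~\ref{lem:features}(b). We may assume $\|f_u-f^*\|_\infty\le1/2$, since otherwise $r\ge c$. Let $w^{(j)}$ and $w_j^\circ$ be the output and the center of stage $j$, and put $R_j=\bE\,\mE(\bar f_{w^{(j)}})$.

Apply Lemma~\ref{lem:oracle} conditionally on the earlier stages, with $\Phi=2$ and with $\nu$ uniform on the cube of center $u$ and half-width $\sqrt{r_j}/8\le1/4$. The reference variance is $3Dr_j/\kappa$, so
\[
\frac{\KL(\nu\|\mP)}{\gamma_j}\le C_Dr_j+\frac{\|u-w_j^\circ\|_2^2}{6T},
\]
where $C_D$ may depend on $D$. The lemma yields
\begin{equation}\label{eq:stage}
R_j\le C_Dr_j+\frac{3\,\bE\|u-w_j^\circ\|_2^2}{DN}+4\Delta .
\end{equation}

Write $w=w^{(j)}$. Since $\|u\|_\infty\le C_0$, each coordinate of $u-w_{j+1}^\circ$ is bounded in absolute value by $\min\{|u_z-w_z|,2C_0\}$. Since $M-B=1$,
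\[
\min\{|f_w-f_u|,1\}\le|\bar f_w-f^*|+C\sqrt r .
\]
Lemma~\ref{lem:features}(c) and Assumption~\ref{ass:reg} now give
\[
\|u-w_{j+1}^\circ\|_2^2\le C_1N\{\mE(\bar f_w)+r\},
\]
with $C_1$ independent of $D$. Choose $D=24C_1$. Then \eqref{eq:stage} becomes
\[
R_{j+1}\le Cr_{j+1}+R_j/8+4\Delta .
\]
As $r_1\ge1$, we have $R_1\le Cr_1$. Since $r_j=4r_{j+1}$, induction gives $R_j\le C'r_j+5\Delta$. Finally, $r_{j_*}=r$, and the failure of \eqref{eq:Jreg} at $J+1$ bounds $r$ by the stated rate. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bounds follow from Theorems~\ref{thm:joint} and~\ref{thm:regular} with $\lambda=\max(1,\Lambda)$. For the lower bounds we use Assouad's method with a coupling argument, as in \citet{acharya}.

Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(-1/2,1/2)^d$. Divide the unit cube into $G^d$ equal cubes with centers $x_j$. For sign vectors $\varsigma$, let
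\[
f_\varsigma(x)=t\sum_j\varsigma_j\,\chi\{G(x-x_j)\},\qquad t=c_*G^{-\beta}.
\]
These functions lie in $\mathcal H^\beta(B)$ for a small constant $c_*$. Let $X$ be uniform with probability $q$ and equal to the origin otherwise.

Estimate each sign by choosing the closer of the two candidates in $L_2$ on its cube. Each wrong sign contributes at least $c_0qt^2G^{-d}\|\chi\|_2^2$ to the excess risk. Averaging over $\varsigma$ shows that the maximal risk is at least
\[
\tfrac12c_0qt^2\|\chi\|_2^2\,(1-\mathsf v),
\]
where $\mathsf v$ is the largest total variation distance between the output laws for two sign vectors differing in one entry.

For such a pair, the laws of one observation have divergence at most $4c_2t^2qG^{-d}$. By Pinsker's inequality given $X$, their total variation distance is at most $\sqrt{2c_2}\,tqG^{-d}$. The two samples can therefore be coupled to differ in at most $n\sqrt{2c_2}\,tqG^{-d}$ records on average. Under $\mu$-GDP, changing one record changes the output law in total variation by at most the distance between $\mN(0,1)$ and $\mN(\mu,1)$, which is at most $\mu$. The triangle inequality, together with Pinsker's inequality for the whole sample, gives
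\[
\mathsf v\le\sqrt{2c_2}\;t\,\min\big\{(nqG^{-d})^{1/2},\ n\mu qG^{-d}\big\}.
\]
Take $(G,q)$ in turn to be
\[
\big(\lceil n^{1/(2\beta+d)}\rceil,\,1\big),\qquad
\big(\lceil(n\mu)^{1/(\beta+d)}\rceil,\,1\big),\qquad
\big(1,\,\min\{1,(n\mu)^{-1}\}\big).
\]
In each case $\mathsf v\le\sqrt{2c_2}\,c_*\le1/2$ for small $c_*$. The resulting lower bounds are constant multiples of $n^{-2\beta/(2\beta+d)}$, $\min\{1,(n\mu)^{-2\beta/(\beta+d)}\}$ and $\min\{1,(n\mu)^{-1}\}$. The first two families lie in $\mathfrak M_0$, and all three lie in $\mathfrak M$. \qed

\end{document}
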